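# Secure State Estimation Under Sensor and Actuator Attacks on Almost Every Unweighted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs that a network withstands the largest possible number of sensor and actuator attacks rely on generic real edge weights. This paper treats unweighted networks. We consider noiseless linear dynamics on the random graph $G(n,q)$, with $q\le 1/2$ fixed. An adversary injects arbitrary signals at $r$ nodes and into $s$ of the $p$ sensors, and the attacked sets do not change over time. We prove that two statements hold with probability at least $1-e^{-cn}$, for all sensor placements at once. First, for adjacency dynamics and $r\le cn$, the state can be reconstructed if and only if $p\ge 2r+2s+1$. Second, for both adjacency and Laplacian dynamics, $2r+2s+O(1)$ sensors suffice whenever $2r\le(q-\eta)n$ with $\eta>0$ fixed. No choice of weights improves the count $2r+2s+1$ or the constant $q$. The proof excludes the complex invariant zeros of exponentially many subsystems by reducing rational controlled invariant subspaces modulo a prime.

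## 1 Introduction

Many cyber-physical systems are networks of identical agents that run one fixed rule, such as Laplacian consensus. An adversary who captures some agents and corrupts some measurements attacks the inputs and the outputs of such a system together. Showkatbakhsh, Shoukry, Diggavi and Tabuada [1] showed that the state of a linear system can be reconstructed despite $r$ actuator attacks and $s$ sensor attacks exactly when the system is $(2r,2s)$-sparse strongly observable. This condition involves exponentially many subsystems, and checking it is coNP-hard even without actuator attacks [2]. We ask whether ordinary unweighted networks satisfy it.

In one line of work, resilience is derived from genericity. Fawzi et al. [3] proved that Lebesgue-almost every system corrects the maximal number of attacks. Sundaram and Hadjicostis [4] and Pasqualetti et al. [5] related resilience to graph connectivity for almost every choice of real weights. See [6] for a survey. These arguments discard an algebraic set of weights, and they cannot tell whether unit weights belong to it.

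A second line of work studies unweighted random graphs without unknown inputs. O'Rourke and Touri [7] proved Godsil's conjecture that almost every graph is controllable. Nguyen et al. [8] showed that adjacency eigenvectors have no zero entry, and Christoffersen et al. [9] showed that Laplacian eigenvectors have at most one. These results are stated with polynomially small failure probabilities. For centered symmetric matrices, Campos et al. [10] proved that a repeated eigenvalue is exponentially unlikely.

Actuator attacks raise two further difficulties. Eigenvalues are replaced by the invariant zeros of a nonsymmetric pencil, which can be complex and can lie far from the spectrum. Moreover, the adversary chooses among exponentially many pencils after seeing the graph. To our knowledge, the optimal number of sensors for unweighted random graphs under actuator attacks was not known.

This paper makes the following contributions, for noiseless dynamics on dense random graphs.

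- For adjacency dynamics and up to $cn$ attacked nodes, we show that *every* set of $2r+2s+1$ sensors suffices and that no smaller set does.
- For adjacency and Laplacian dynamics, we show that a constant number of extra sensors suffices until $2r$ is within $\eta n$ of the degree of $G(n,q)$. The degree is a barrier for all weights.
- We prove an exponential anticoncentration bound for zero directions. It is uniform in the location and the algebraic degree of the zero.

The proof builds on the following ideas. Swapping rows for lazier ones is due to Kahn, Komlós and Szemerédi [11], who built on Halász's Fourier method. Hunter et al. [12] obtained a gain that is exponential in the dimension, and our Lemmas 10 and 11 are finite-field versions of their results. Comparing a symmetric matrix with a lazy block matrix appears in [13]. Liang et al. [14] also reduce a symmetric problem, the rank over $\mathbb R$, to a corank bound for independent entries. To handle the diagonal of the Laplacian we adapt the neighbor reshuffling of [9].

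Section 2 gives the model. Section 3 states the main result, Theorem 4, and derives it from an anticoncentration statement that is proved in Section 4. Section 5 concludes, and the Appendix proves four auxiliary lemmas.

## 2 Problem Definition

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\overline S=[n]\setminus S$. For a matrix $V$, the row $j$ is $V_j$, the rows indexed by $S$ form $V_S$, and $V_{S,S'}$ is a submatrix. For a row vector $\omega$, the matrix $V-\omega$ has rows $V_j-\omega$. Vectors indexed by a subset of $[n]$ are extended by zeros. The dimension of the kernel of $H$ is $\operatorname{nul}H$. The letter $\ell$ denotes a prime and $\mathbb F_\ell$ the field with $\ell$ elements. The normal rank of a pencil is its maximal rank over $\mathbb C$.

We often use Odlyzko's bound [15]. Let $\xi$ have independent entries and let $V$ have $k$ linearly independent rows. If the corresponding $k$ entries of $\xi$ take no value with probability above $\vartheta$, then conditioning on the other entries gives
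$$\Pr(\xi^TV=b)\le\vartheta^k\quad\text{for every }b.\tag{1}$$

### 2.2 System and attack model

Let $G=(g_{ij})$ be the adjacency matrix of a simple undirected graph on $[n]$, and let $\mathrm{Deg}$ be its diagonal matrix of degrees. Each node has one actuator, and each node of a set $\mathcal S$ of size $p$ has one sensor. The system is
$$x(t+1)=Ax(t)+u(t)+w(t),\qquad y(t)=x(t)_{\mathcal S}+a(t),\tag{2}$$
where
$$A=\alpha I+\beta\,(G-\sigma\,\mathrm{Deg}),\qquad \alpha\in\mathbb R,\quad\beta\in\mathbb R\setminus\{0\},\quad\sigma\in\{0,1\}.$$
We speak of *adjacency dynamics* when $\sigma=0$ and of *Laplacian dynamics* when $\sigma=1$. The estimator knows $A$, $u$ and $y$. It does not know $x(0)$ or the attack signals $w$ and $a$.

**Assumption 1 (Attack budget).** The signals $w$ and $a$ are supported on unknown fixed sets of at most $r$ nodes and at most $s$ sensors, respectively. They are otherwise arbitrary.

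**Assumption 2 (Random graph).** The variables $g_{ij}$, $i<j$, are independent, and $q\le\Pr(g_{ij}=1)\le1-q$ for a fixed $q\in(0,1/2]$.

Assumption 2 covers $G(n,q)$, the uniformly random graph $G(n,1/2)$, and any fixed graph whose edges and non-edges are flipped independently with probability $q$.

**Problem.** For which $r$, $s$ and $\mathcal S$ can the state of (2) be reconstructed with bounded delay, when the sensors and the attack may be chosen with knowledge of the graph?

## 3 Conditions for Secure State Estimation

A system is *strongly observable* if its output determines its initial state without knowledge of its input. We start from the following characterization.

**Theorem 1** ([1]). *Under Assumption 1, the state can be reconstructed, possibly with delay, if and only if every subsystem formed by at most $2r$ inputs and at least $p-2s$ outputs is strongly observable.*

The delay is then at most $n$. For sets of nodes $\Gamma_u,\Gamma_y$, define
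$$R=\overline{\Gamma}_u,\qquad K=\overline{\Gamma}_y,\qquad P(\lambda)=(A-\lambda I)_{R,K}.$$

**Lemma 2.** *The subsystem with inputs $\Gamma_u$ and outputs $\Gamma_y$ is strongly observable if and only if $P(\lambda)$ is injective for all $\lambda\in\mathbb C$.*

*Proof.* The input matrix has full column rank. By Hautus' criterion [16], strong observability is therefore equivalent to injectivity of the Rosenbrock matrix at every $\lambda\in\mathbb C$. Here a kernel vector of that matrix corresponds to a vector $v$ that vanishes on $\Gamma_y$ and for which $(A-\lambda I)v$ is supported on $\Gamma_u$. ∎

This condition does not depend on $\alpha$ and $\beta$, so in the proofs we take $A=G-\sigma\,\mathrm{Deg}$. We first record two obstructions that no weights can remove.

**Proposition 3.** *Let $A$ be any real matrix whose off-diagonal entries are supported on the edges of the graph. The state cannot be reconstructed in either of the following cases:*

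1. *$p\le2r+2s$ and $2r<n$;*
2. *$2r$ is at least the maximum degree and $p-2s<n$.*

*Proof.* Take $\Gamma_y\subseteq\mathcal S$ of size $\max(p-2s,0)<n$. In the first case let $\Gamma_u=\Gamma_y$. Then $P(\lambda)$ is singular at each eigenvalue of $A_{K,K}$. In the second case let $\Gamma_u$ be the set of neighbors of some $i\in K$. Then column $i$ of $P(A_{ii})$ is zero. ∎

The main result says that unit weights essentially reach both limits.

**Theorem 4.** *Fix $0<\eta<q\le1/2$. There are $c>0$ and an integer $C_0$, depending only on $q$ and $\eta$, with the following property. Under Assumptions 1 and 2, for all large $n$, with probability at least $1-e^{-cn}$, both statements below hold simultaneously for all $\alpha,\beta,r,s$ and $\mathcal S$.*

1. *For adjacency dynamics and $r\le cn$, the state can be reconstructed if and only if $p\ge2r+2s+1$.*
2. *For adjacency or Laplacian dynamics and $2r\le(q-\eta)n$, the state can be reconstructed if $p\ge2r+2s+C_0$.*

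**Remark.** With high probability all degrees of $G(n,q)$ are below $(q+\eta)n$. By Proposition 3, the factor $q-\eta$ in part 2 cannot be replaced by $q+\eta$. In particular, on almost every graph, plain Laplacian consensus tolerates $r\le(1/4-\eta)n$ malicious agents, in the sense that the trajectories of any $2r+C_0$ agents determine all initial values. The constant $1/4$ is optimal.

**Remark.** Taking $\Gamma_y=\Gamma_u\cup\{i\}$ in part 1 gives a deletion-robust form of the controllability of random graphs. With probability at least $1-e^{-cn}$, *every* induced subgraph on at least $(1-cn/n)n=(1-c)n$ nodes is controllable from each of its nodes under adjacency dynamics. The proof below covers sets $\Gamma_u$ of all sizes up to $2cn$.

### 3.1 Zero directions

Throughout, $n$ is large in terms of $q$ and $\eta$. Fix $0<\delta\le\eta/20$ so small that there are at most $e^{\eta^2n/16}$ pairs of subsets of $[n]$ of size at most $4\delta n$. Fix an integer $t_0$ with $2(1-q)^{t_0}\le\delta/4$, and put $q_0=q^{t_0}$.

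For a pair $(\Gamma_u,\Gamma_y)$, let
$$M=R\cap K,\qquad U=\Gamma_u\setminus\Gamma_y,\qquad Y=\Gamma_y\setminus\Gamma_u .$$
The pencil $P$ has rows $M\cup Y$ and columns $M\cup U$. The pair is *admissible* if
$$\Gamma_y\neq\emptyset,\qquad|\Gamma_u|\le|\Gamma_y|,\qquad|\Gamma_u|\le(q-\eta)n,\qquad|M|\ge2\eta n .$$

**Definition (Zero direction).** A zero direction of a pair is a nonzero vector $v\in\mathbb Q(\lambda)^K$ with $P(\lambda)v=0$, where either $\lambda=0$ or $P$ has normal rank $|K|$. In both cases $\lambda$ is algebraic.

**Definition (Diffuse vector).** A *test vector* is a random $\xi\in\{0,1\}^n$ with independent entries, all but at most $\delta n$ of which equal $1$ with probability in $[q_0,1-q_0]$. A vector $v\in\mathbb C^n$ is $\varepsilon$-*diffuse* if $\Pr(\xi^Tv=0)\le e^{-\varepsilon n}$ for every test vector $\xi$.

**Proposition 5.** *There is $\varepsilon=\varepsilon(q,\eta)>0$ such that, for each $\sigma\in\{0,1\}$, with probability at least $1-e^{-\varepsilon n}$ every zero direction of every admissible pair is $\varepsilon$-diffuse.*

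We prove this in Section 4. To use it, we need rows that annihilate a zero direction but play no part in determining it.

**Lemma 6.** *Let $T\ge1$ and $|\Gamma_u|+2T-1=|\Gamma_y|\le(q-\eta)n$. For each set $Z$ of $T$ nodes there is a list $\mathcal L_Z$ of at most $2n+1$ vectors with the following properties.*

1. *The vectors vanish on $Z$, and the list depends on the graph only through $A_{\overline Z,\overline Z}$.*
2. *If $P(\lambda)$ is not injective for some $\lambda$, then some $\mathcal L_Z$ contains a zero direction $v$ of an admissible pair with $(Av)_Z=0$.*

*Proof.* The given pair is admissible, and $|Y|=|U|+2T-1$. Call the first vector in the reduced echelon basis of a nonzero subspace its *canonical vector*. For the kernel of a matrix over $\mathbb Q(\lambda)$, this vector has entries in $\mathbb Q(\lambda)$. The lists are as follows.

- For $Z\subseteq Y$, let $P'$ be $P$ with the rows $Z$ deleted. List the canonical vectors of the nonzero kernels of $P'(\lambda)$, where $\lambda$ is zero, an eigenvalue of $A_{M,M}$, or a point where $P'$ drops below its normal rank.
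- For $Z\subseteq M$, list the canonical vectors of the nonzero kernels of $(A-\lambda I)_{K\setminus Z,M\setminus Z}$. There are at most $n$ of them.
- For other $Z$, the list is empty.

Property 1 is clear. For property 2, take $\lambda=0$ if $P(0)$ is not injective. Otherwise $P$ has normal rank $|K|$, and we take any $\lambda$ at which it is not injective. Put $N=\ker(A-\lambda I)_{K,M}$ and $g=\dim N$. By symmetry, the rows $M$ of $P(\lambda)$ have rank $|M|-g$.

*Case $g\le T$.* The rank of $P(\lambda)$ is at most $|M|+|U|-1$. Its row space is thus spanned by the rows $M$ and at most $|U|+g-1$ rows of $Y$. Select these rows. If $g=0$ and $\lambda\neq0$, select at most one more row of $Y$ so that the selected rows have normal rank greater than $\operatorname{rank}P(\lambda)$.

At most $|U|+T-1$ rows of $Y$ have been selected. Let $Z$ consist of $T$ others. Then $\ker P'(\lambda)=\ker P(\lambda)$, and $\lambda$ is one of the listed values. The canonical vector is a zero direction, and $(Av)_Z=\lambda v_Z=0$.

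*Case $g>T$.* Choose $Z\subseteq M$ of size $T$ such that $N$ projects onto $\mathbb C^Z$. The space $N'=\ker(A-\lambda I)_{K\setminus Z,M\setminus Z}$ is nonzero, since it contains the vectors of $N$ that vanish on $Z$. Let $v$ be its canonical vector. For $z\in Z$, choose $v'\in N$ equal to $1$ at $z$ and to $0$ on the rest of $Z$. By symmetry,
$$0=v^T(A-\lambda I)v'=v'^T(A-\lambda I)v=(Av)_z .$$
Hence $(Av)_Z=0$ and $v\in N$. The pair $(\Gamma_y,\overline M)$ is admissible. Its pencil $(A-\lambda I)_{K,M}$ contains $A_{M,M}-\lambda I$ and so has normal rank $|M|$. Thus $v$ is a zero direction of that pair. ∎

### 3.2 Proof of Theorem 4

Necessity in part 1 is Proposition 3. Strong observability is preserved when inputs are removed or outputs are added. By Theorem 1 and Lemma 2, it therefore suffices to prove that $P(\lambda)$ is always injective for pairs with $|\Gamma_y|=|\Gamma_u|+2T-1$, for a suitable $T$ and the relevant sizes of $\Gamma_u$.

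On the event of Proposition 5, Lemma 6 shows that a failure produces a set $Z$ and an $\varepsilon$-diffuse $v\in\mathcal L_Z$ with
$$\sum_{j\notin Z}g_{zj}v_j=0\quad\text{for all }z\in Z.\tag{3}$$
We bound the probability that such $Z$ and $v$ exist.

*Part 1.* Take $T=1$ and $Z=\{z\}$. For $\sigma=0$, row $z$ of $G$ is a test vector independent of $A_{\overline Z,\overline Z}$. For small $c$, the probability is at most
$$\sum_{k\le2cn}\binom nk\binom n{k+1}\,n(2n+1)e^{-\varepsilon n}\le e^{-\varepsilon n/2}.$$

*Part 2.* Since $\eta$ is arbitrary, we may assume $|\Gamma_u|\le(q-2\eta)n$. Put $m_0=\lceil2/\varepsilon\rceil$, $T=t_0m_0$ and $C_0=2T-1$. Then $|\Gamma_y|\le(q-\eta)n$.

By Hoeffding's inequality, the following holds except with probability $n^{t_0}e^{-\delta^2n/8}$: for every set of $t_0$ nodes, at most $\delta n/2$ other nodes are adjacent to all of them or to none of them.

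Fix the pair and $Z$, and split $Z$ into $m_0$ groups of size $t_0$. Reveal the edges inside $\overline Z$. Also reveal, for every $j\notin Z$, the number of its neighbors in each group. These data determine $A_{\overline Z,\overline Z}$, including its diagonal, and hence $\mathcal L_Z$.

Choose one node $z$ in each group. Given the data, the variables $g_{zj}$ for these $z$ and for $j\notin Z$ are independent. If the revealed number is neither $0$ nor $t_0$, both values of $g_{zj}$ have conditional probability at least $q^{t_0}=q_0$. So, outside the exceptional event, the chosen rows restricted to $\overline Z$ are $m_0$ independent test vectors. A given diffuse vector satisfies (3) with probability at most $e^{-\varepsilon m_0n}\le e^{-2n}$. The union bound is $4^nn^T(2n+1)e^{-2n}$, which is exponentially small. Decreasing $c$ completes the proof. ∎

## 4 Anticoncentration of Zero Directions

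We attach to each zero direction a rational controlled invariant subspace, of some dimension $d$, and reduce it modulo a prime $\ell$ such that $\ell^d$ is a small exponential in $n$. After this step $\lambda$ no longer appears. We then count the reduced subspaces that could come from a direction that is not diffuse. All pairs in this section are admissible.

### 4.1 Reduction modulo a prime

For an $n\times d$ matrix $V$ over a field, define the *defect*
$$\operatorname{def}V=\operatorname{rank}\big[\,V_R\ \ (AV)_R\,\big]-\operatorname{rank}V_R .$$
It is zero exactly when the column space of $V$ is controlled invariant for the inputs $\Gamma_u$.

**Lemma 7.** *For every zero direction $v$ there is $V\in\mathbb Z^{n\times d}$, $d\ge1$, with $V_{\Gamma_y}=0$ and with rank $d$ modulo every prime, such that:*

1. *$\xi^Tv=0$ implies $\xi^TV=0$ for $\xi\in\mathbb Z^n$;*
2. *$\operatorname{def}V=0$ over $\mathbb Q$;*
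3. *$\operatorname{def}V\le\operatorname{nul}G_{Y,U}$ over every $\mathbb F_\ell$;*
4. *$\operatorname{def}V=0$ over $\mathbb F_\ell$ for all but at most $n^3$ primes $\ell$.*

*Proof.* Let the column $\zeta$ be a basis of $\mathbb Q(\lambda)$ over $\mathbb Q$. Write $v=V'\zeta$ and $\lambda\zeta=\Lambda\zeta$ with $V'$ and $\Lambda$ rational. Then $V'_{\Gamma_y}=0$ and $(AV')_R=V'_R\Lambda$. Let $W$ be the rational column space of $V'$, and let the columns of $V$ be a basis of the lattice $W\cap\mathbb Z^n$. This basis extends to a basis of $\mathbb Z^n$, so it has full rank modulo every prime. Items 1 and 2 follow.

Reduction does not increase rank. Hence, over $\mathbb F_\ell$,
$$\operatorname{def}V\le d-\operatorname{rank}V_R=\dim\{x\in\operatorname{im}V:x_R=0\}.\tag{4}$$
Every such $x$ is supported on $U$. Item 2 and $V_Y=0$ give $(AV)_Y=0$, so $G_{Y,U}x_U=0$. This proves item 3.

If $\lambda=0$, then $(AV)_R=0$ and item 4 is clear. Otherwise $P(z)$ is injective for some $z\in\{0,\dots,n\}$. The adjugate of a nonsingular maximal submatrix, padded with zeros, is an integer matrix $\Phi$ with $\Phi P(z)=\Delta I$ and $\Delta\ne0$. Its entries are at most $n^{3n}$ in absolute value. Define $\Theta x=\Phi x_R$ for $x\in\mathbb Q^K$. Then
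$$\Delta V'_K=\Theta V'_K(\Lambda-zI).$$
Since $\lambda\neq z$, the matrix $\Lambda-zI$ is invertible, and so $\Theta W=W$.

Write the characteristic polynomial of $\Theta$ as $X^k\chi(X)$ with $\chi(0)\neq0$. As $\Theta$ is invertible on $W$, the matrix $\chi(\Theta)$ vanishes on $W$. Thus $\chi(0)x$ is an integer matrix times $x_R$ for all $x\in W$. The right side of (4) is therefore zero unless $\ell$ divides $\chi(0)$. Finally, $|\chi(0)|\le2^nn!\,n^{3n^2}\le2^{n^3}$. ∎

### 4.2 Subspaces with small defect are spread out

**Lemma 8.** *Let $\mathbb F$ be $\mathbb Q$ or $\mathbb F_\ell$. With probability at least $1-e^{-\eta^2n/16}$, the following holds for all $S$ with $|S|\le3\delta n$, all nonzero $z\in\mathbb F^S$ and all $z',z''\in\mathbb F$. Fewer than $(1-q+\eta/2)n$ nodes $i\notin S$ satisfy*
$$\sum_{j\in S}g_{ij}z_j+z'\sum_{j\notin S}g_{ij}=z''.\tag{5}$$

The proof is in the Appendix.

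**Lemma 9.** *Assume the conclusion of Lemma 8 for $\mathbb F$. Let $V\in\mathbb F^{n\times d}$ have rank $d$, with $V_{\Gamma_y}=0$ and $\operatorname{def}V\le d/2$. Then, outside any set $S$ of at most $2\delta n$ nodes, $V$ has $\lceil d/4\rceil+1$ affinely independent rows.*

*Proof.* Let $W=\operatorname{im}V$, and let $W'$ consist of the vectors of $W$ that are constant outside $S$. The affine hull of the rows outside $S$ has dimension $d-\dim W'$. Consider the map
$$W'\to\big(W_R+(AW)_R\big)/W'_R,\qquad x\mapsto(Ax)_R .$$
Its target has dimension at most $\operatorname{def}V+d-\dim W'$. If the map is injective, then $\dim W'\le3d/4$, as required.

Suppose $x\ne0$ is in its kernel, and $x$ equals $\bar x$ outside $S$. The vector $x$ is not constant, because it vanishes on $\Gamma_y\neq\emptyset$. Enlarge $S$ by one node. For $i\notin S$,
$$(Ax)_i=\sum_{j\in S}g_{ij}(x_j-\sigma\bar x)+(1-\sigma)\bar x\sum_{j\notin S}g_{ij}.$$
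Every value of $x$ now occurs on $S$, so the coefficients $x_j-\sigma\bar x$ are not all zero. But $Ax$ is constant on $R\setminus S$, which has at least $(1-q+\eta-3\delta)n$ nodes. This contradicts Lemma 8. ∎

### 4.3 Comparison with independent entries

For $x\in\mathbb F_\ell$, put $\mathrm e(x)=\exp(2\pi\mathrm ix/\ell)$ and $\langle x\rangle=|\sin(\pi x/\ell)|$. Note that $\langle x+x'\rangle\le\langle x\rangle+\langle x'\rangle$. A Bernoulli variable $\xi$ with mean $\vartheta\in[q_0,1-q_0]$ satisfies
$$|\mathbb E\,\mathrm e(\xi x)|=\big(1-4\vartheta(1-\vartheta)\langle x\rangle^2\big)^{1/2}\le e^{-q_0\langle x\rangle^2}.\tag{6}$$

A *$\mu$-lazy* variable is the difference of two independent Poisson variables of mean $\mu/4$, reduced modulo $\ell$. It satisfies $\mathbb E\,\mathrm e(\xi x)=e^{-\mu\langle x\rangle^2}$. For $\mu\le1$, Fourier inversion shows that it takes no value with probability above $1-\mu/4\le e^{-\mu/4}$. A vector or matrix is $\mu$-lazy if its entries are independent and $\mu$-lazy.

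For a matrix $V$ over $\mathbb F_\ell$ with $d$ columns, define
$$F_V(\theta)=\sum_j\langle\theta\cdot V_j\rangle^2,\qquad\rho_\mu(V)=\ell^{-d}\sum_{\theta\in\mathbb F_\ell^d}e^{-\mu F_V(\theta)} .$$
Then $\rho_\mu(V)=\Pr(\xi^TV=0)$ for a $\mu$-lazy vector $\xi$, and $\rho_\mu(V)$ is nonincreasing in $\mu$. The next three lemmas are proved in the Appendix.

**Lemma 10 (Gain from laziness).** *Fix $\mu\in(0,1]$. Consider matrices $V$ that contain $\kappa$ disjoint sets of $h\ge1$ linearly independent rows and satisfy $\rho_\mu(V)\ge2\ell^{-h/2}$.*

1. *For every $\gamma\in(0,1)$ there are $\mu'\in(0,\mu)$, $\kappa$ and $\ell_0$ such that $\rho_\mu(V)\le\gamma^h\rho_{\mu'}(V)$ for all such $V$ with $\ell>\ell_0$.*
2. *For $\kappa=1$ there are $\mu'\in(0,\mu)$, $c_1>0$, $h_0\ge2$ and $\ell_0$ such that $\rho_\mu(V)\le e^{-c_1h}\rho_{\mu'}(V)$ for all such $V$ with $h\ge h_0$ and $\ell>\ell_0$.*

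**Lemma 11 (Moments of the kernel).** *For $\mu\in(0,1]$ there are $\varepsilon_1>0$ and $\ell_1$ such that the following holds. If $H$ is a $\mu$-lazy $m\times m$ matrix, $\ell>\ell_1$, $D\ge1$ and $\ell^D\le e^{\varepsilon_1m}$, then*
$$\mathbb E\,\ell^{D\operatorname{nul}H}\le e^{3mD}.$$

**Lemma 12 (Comparison).** *Let $\nu=q_0/128$ and $0<\nu'\le\nu$. Let $I,J$ be nonempty sets that partition $[n]$, and let $H$ be a $(\nu'/2)$-lazy matrix indexed by $I\times J$. Suppose $V\in\mathbb F_\ell^{n\times d}$ satisfies $\rho_\nu(V_J-\omega)\le\gamma_*\,\rho_{\nu'}(V_J-\omega)$ for all $\omega\in\mathbb F_\ell^d$. Then, for every $b$,*
$$\Pr\big((AV)_R=b\big)\le\ell^{2d}\gamma_*^{|I\cap R|}\sum_{\omega,\omega'\in\mathbb F_\ell^d}\Pr\Big(\big(H(V_J-\omega)\big)_{I\cap R}=0,\ \big(H^T(V_I-\omega')\big)_{J\cap R}=0\Big).$$

### 4.4 Proof of Proposition 5

**Constants.** Put $\gamma=e^{-104/\eta}$. Apply Lemma 10(1) to $\nu=q_0/128$ and $\gamma$, obtaining $\nu',\kappa,\ell_0$. Apply Lemma 11 to $\nu'/2$, obtaining $\varepsilon_1,\ell_1$. Put $\varepsilon_2=\min(\eta^2/32,\ \varepsilon_1\eta/12)$. Choose $0<\delta_2\le\delta/(2\kappa)$ with $e^{\varepsilon_2/\delta_2}\ge\max(\ell_0,\ell_1,e^2)$, and put $\varepsilon=\min(\varepsilon_2/10,\ q_0\delta_2/4)$.

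For $1\le d\le\delta_2n$, call a prime *$d$-suitable* if
$$e^{\varepsilon_2n/d}<\ell\le2e^{\varepsilon_2n/d}.$$
Such primes exist by Bertrand's postulate. They exceed $\max(\ell_0,\ell_1,e^2)$ and satisfy $\ell^d\le e^{2\varepsilon_2n}$. Call a partition $I,J$ of $[n]$ *balanced* if
$$|I\cap M|,\,|J\cap M|\ge\eta n/2,\qquad|I\cap R|\ge|J\cap K|-1,\qquad|J\cap R|\ge|I\cap K|-1 .$$

**Step 1: three likely events.** Let $E_1$ be the conclusion of Lemma 8 for $\mathbb Q$ and for all primes $\ell\le2e^{\varepsilon_2n}$. It fails with probability at most $3e^{-\eta^2n/32}$.

Let $E_2$ be the event that $\operatorname{nul}G_{Y,U}\le n^{0.6}$ over $\mathbb F_\ell$, for all disjoint $Y,U$ with $|Y|\ge|U|$ and all $\ell\le\exp(n^{0.1})$. If the nullity is $k$, then $|U|-k$ rows span the row space and at least $k$ other rows lie in it. By (1), this has probability at most $2^n(1-q)^{k^2}$. A union bound shows that $E_2$ fails with probability at most $e^{-n}$.

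Let $E_3$ be the event that there is no admissible pair, balanced partition, $d\le\delta_2n$, $d$-suitable prime $\ell$ and matrix $V\in\mathbb F_\ell^{n\times d}$ with $\operatorname{def}V\le d/\log\ell$ and
$$V_{\Gamma_y}=0,\qquad\rho_\nu(V_J-\omega)\le\gamma^{d/4}\rho_{\nu'}(V_J-\omega)\ \text{ for all }\omega.\tag{7}$$

To estimate its probability, fix the pair, the partition, $d$ and $\ell$. Condition (7) does not involve the graph. The bound on the defect implies $(AV)_R=[V_R\ \ B]\,B'$ for some matrices $B,B'$, where $B$ has $\lfloor d/\log\ell\rfloor$ columns. For a given $V$, this leaves at most $e^{nd}\ell^{2d^2}$ possible values of $(AV)_R$. Apply Lemma 12 to each value and sum over $V$.

For fixed $H,\omega,\omega'$, the two equations in Lemma 12 are affine systems in $V_{J\cap K}$ and $V_{I\cap K}$. Their matrices are $H_1=H_{I\cap R,J\cap K}$ and $H_2=(H_{I\cap K,J\cap R})^T$. The probability that some $V$ exists is therefore at most
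$$e^{nd}\,\ell^{2d^2+4d}\,\gamma^{\eta nd/8}\ \mathbb E\,\ell^{d(\operatorname{nul}H_1+\operatorname{nul}H_2)}.\tag{8}$$

By balance, each $H_i$ has $m+1$ columns and at least $m$ rows, for some $m\in[\eta n/3,n]$. Its nullity exceeds that of a fixed $m\times m$ submatrix by at most one. Also $\ell^{2d}\le e^{\varepsilon_1m}$. The Cauchy–Schwarz inequality and Lemma 11 with $D=2d$ bound the expectation in (8) by $\ell^{2d}e^{6nd}$.

Since $\ell^{2d^2+6d}\le e^{nd}$, the bound (8) is at most $e^{8nd-13nd}\le e^{-5n}$. There are at most $8^n\cdot n\cdot2e^{\varepsilon_2n}\le e^{3n}$ choices of the fixed data. So $E_3$ fails with probability at most $e^{-2n}$, and all three events hold with probability at least $1-e^{-\varepsilon n}$.

**Step 2: choice of the prime.** Assume $E_1$, $E_2$ and $E_3$. Suppose that a zero direction $v$ and a test vector $\xi$ satisfy $\Pr(\xi^Tv=0)>e^{-\varepsilon n}$. Let $X$ be the set of at most $\delta n$ exceptional entries of $\xi$, and take $V$ from Lemma 7.

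By Lemma 9 over $\mathbb Q$, the rows of $V$ outside $X$ have rank at least $d/4$. By (1), $e^{-\varepsilon n}<(1-q_0)^{d/4}$, and so $d\le\delta_2n$.

We claim that $\operatorname{def}V\le d/\log\ell$ modulo some $d$-suitable prime. If $d\le n^{0.9}$, then $e^{\varepsilon_2n/d}\ge\exp(\varepsilon_2n^{0.1})$. By the prime number theorem there are then more than $n^3$ suitable primes, and Lemma 7(4) applies. If $d>n^{0.9}$, every suitable prime has $\log\ell\le n^{0.1}$. Then $E_2$ and Lemma 7(3) give $\operatorname{def}V\le n^{0.6}\le d/\log\ell$. This proves the claim. We now regard $V$ as a matrix over this $\mathbb F_\ell$, and note that $\operatorname{def}V\le d/2$.

**Step 3: choice of the partition.** Put $h=\lceil d/4\rceil$. Since $\kappa(h+1)\le2\kappa d\le\delta n$, repeated use of Lemma 9 gives $\kappa$ disjoint sets outside $X$, each indexing $h+1$ affinely independent rows. Put these sets in $J$ and put $X$ in $I$. Add $\lceil\eta n/2\rceil$ further nodes of $M$ to each side. Each side now has at most $3\eta n/4$ nodes.

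Consider the quantity $|I\cap R|+|I\cap K|$, and recall that $|R|\ge|K|\ge2\eta n$. It is at most $|K|-1$ if all remaining nodes go to $J$, and at least $|K|$ if they all go to $I$. Moving one node changes it by at most two. So we can make it equal to $|K|-1$ or $|K|$, and the partition is then balanced.

**Step 4: contradiction.** Fix $\omega\in\mathbb F_\ell^d$. The matrix $V_J-\omega$ contains $\kappa$ disjoint sets of $h$ linearly independent rows. When $\xi^TV=0$, the vector $\xi^T(V-\omega)$ takes one of at most $n+1$ values. One of these values has probability above $e^{-\varepsilon n}/(n+1)$. Since $J\cap X=\emptyset$, Fourier inversion and (6) give
$$\rho_\nu(V_J-\omega)\ge\rho_{q_0}(V_J-\omega)\ge\frac{e^{-\varepsilon n}}{n+1}\ge2e^{-\varepsilon_2n/8}\ge2\ell^{-h/2}.$$
Lemma 10(1) now gives (7), which contradicts $E_3$. ∎

## 5 Conclusion

On dense random graphs, unit weights allow exact state reconstruction under essentially as many attacks as the best real weights, wherever the sensors are placed. The sensor count is exact for adjacency dynamics with up to $cn$ attacked nodes. It is exact up to an additive constant for adjacency and Laplacian dynamics when $2r\le(q-\eta)n$.

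We have not determined whether $C_0$ can be taken to be $1$, and the constants given by the proof are far from practical. The results concern noiseless identifiability. They do not bound the noise amplification or the running time of an estimator, and they do not cover sparse graphs.

## Appendix

### Proof of Lemma 8

For fixed $S$, the relations (5) are homogeneous linear equations in the $|S|+2$ unknowns $(z,z',z'')$. Suppose that a solution with $z\ne0$ satisfies at least $(1-q+\eta/2)n$ of them. Then a set $S'$ of at most $|S|+2$ satisfied equations implies all the satisfied ones.

Fix $S$ and $S'$. Reveal the edges inside $\overline S$ and the edges between $S'$ and $S$. By a fixed rule, choose a solution of the equations in $S'$ with $z\neq0$, if there is one. Each node outside $S\cup S'$ satisfies its own equation independently, with probability at most $1-q$. In the event under consideration, at least $(1-q+\eta/4)n$ of these nodes do so. By Hoeffding's inequality, this has probability at most $e^{-\eta^2n/8}$. There are at most $e^{\eta^2n/16}$ pairs $(S,S')$. ∎

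### Proof of Lemma 10

Let $L\ge2$ be an integer, let $\ell>L$, and put $L_1=(L+1)^2$. We prove
$$\rho_\mu(V)\le\ell^{-h/2}+\Big[(16L^{-1/8})^h+2e^{-\mu\kappa h/(16L_1)}\Big]\rho_{\mu/L_1}(V).\tag{9}$$

Both parts follow from (9) with $\mu'=\mu/L_1$, because the first term is at most $\rho_\mu(V)/2$. For part 1, choose $L$ and then $\kappa$ so large that the bracket is at most $\gamma^h/2$ for all $h\ge1$. For part 2, take $L=32^8$. The bracket then decays exponentially in $h$.

Let $\Omega_x=\{\theta:F_V(\theta)\le x\}$ and $\tau=\kappa h/(8L_1)$. We claim that
$$|\Omega_x|\le\ell^{d-h/2}+(16L^{-1/8})^h\,|\Omega_{L_1x}|\qquad(0\le x\le\tau).\tag{10}$$

Assume $|\Omega_x|>\ell^{d-h/2}$. For each $\theta\in\Omega_x$, at least half of the $\kappa$ sets contribute at most $2\tau/\kappa=h/(4L_1)$ to $F_V(\theta)$. In such a set, at least $3h/4$ rows satisfy $\langle\theta\cdot V_j\rangle<1/(L+1)$. Average over the $\kappa$ sets and apply the pigeonhole principle to the subsets of the chosen one. This gives a set $J_0$ of at least $3h/4$ independent rows and a set $\Omega\subseteq\Omega_x$ with
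$$|\Omega|\ge2^{-h-1}|\Omega_x|,\qquad\langle\theta\cdot V_j\rangle<\tfrac1{L+1}\quad(\theta\in\Omega,\ j\in J_0).$$

Let $\varphi(\theta)\in\mathbb Z^{J_0}$ list the representatives of $\theta\cdot V_j$ in $(-\ell/2,\ell/2)$. On $\Omega$, these have absolute value below $\ell/(2L+2)$. Therefore
$$\varphi(\theta+L\theta')=\varphi(\theta)+L\varphi(\theta')\qquad(\theta,\theta'\in\Omega).$$
The fibers of $\varphi$ have size $\ell^{d-|J_0|}$, so $|\varphi(\Omega)|\ge2^{-h-1}\ell^{h/4}$.

We now count residue classes, as is usual for sums of dilates. Let $N_i$ be the number of classes modulo $L^i$ that meet $\varphi(\Omega)$. Then $N_0=1$, and $N_k=|\varphi(\Omega)|$ for $k=\lceil\log_L\ell\rceil\le2\log_L\ell$. Hence some $i$ satisfies
$$N_{i+1}/N_i\ge|\varphi(\Omega)|^{1/k}\ge2^{-h-1}L^{h/8}.$$

Choose $\Omega'\subseteq\Omega$ of size at least $|\Omega|/N_i$ on which $\varphi$ is constant modulo $L^i$. Choose $\theta_1,\dots,\theta_{N_{i+1}}\in\Omega$ with distinct values of $\varphi$ modulo $L^{i+1}$. The sums $\theta_j+L\theta'$ with $\theta'\in\Omega'$ are all distinct. Indeed, the value of $\varphi$ modulo $L^{i+1}$ determines $j$, and $L$ is invertible in $\mathbb F_\ell$.

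These sums lie in $\Omega_{L_1x}$, by the triangle inequality for $\sqrt{F_V}$. So $|\Omega_{L_1x}|\ge4^{-h-1}L^{h/8}|\Omega_x|$, which gives (10).

Finally,
$$\rho_\mu(V)=\ell^{-d}\int_0^\infty\mu e^{-\mu x}|\Omega_x|\,dx .$$
By (10), the range $x\le\tau$ contributes at most $\ell^{-h/2}+(16L^{-1/8})^h\rho_{\mu/L_1}(V)$. The range $x>\tau$ contributes at most $2e^{-\mu\tau/2}\rho_{\mu/2}(V)\le2e^{-\mu\tau/2}\rho_{\mu/L_1}(V)$. This proves (9). ∎

### Proof of Lemma 11

We follow the swapping argument of [11, 12]. Take $\mu',c_1,h_0,\ell_0$ from Lemma 10(2). Put $\ell_1=\ell_0$ and $\varepsilon_1=\min(1/h_0,\ \mu'/16,\ c_1/3)$. The hypothesis then forces $m\ge2$. For a subspace $N$, let $\rho_\mu(N)$ be the value of $\rho_\mu$ at a basis matrix of $N$. It is the probability that a $\mu$-lazy vector lies in $N^\perp$.

Nullities $k\le h_0D$ contribute at most $\ell^{h_0D^2}\le e^{mD}$ to the expectation. Fix $k>h_0D$. Call a $k$-dimensional subspace $N$ *thin* if $\rho_\mu(N)<2\ell^{-D}$, and *thick* otherwise.

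If $\operatorname{nul}H=k$, then some $m-k$ rows determine the kernel and the other $k$ rows are orthogonal to it. A thin kernel of dimension $k$ therefore has probability at most $\binom mk(2\ell^{-D})^k$. Summed over $k$, thin kernels contribute at most $3^m$.

Let $N$ be thick. Since $k\ge2D$, Lemma 10(2) gives $\rho_\mu(N)\le e^{-c_1k}\rho_{\mu'}(N)$. By (1),
$$2e^{-\mu'm/16}\le\rho_\mu(N)\le e^{-\mu k/4},$$
so $k\le m/4$. Let $H'$ be an independent $\mu'$-lazy matrix with $j=\lfloor m/2\rfloor$ rows. By (1), each row lies in the span of the earlier ones with probability at most $e^{-\mu'm/8}\le\rho_{\mu'}(N)/2$. So, with probability at least $(\rho_{\mu'}(N)/2)^j$, the rows of $H'$ are linearly independent and lie in $N^\perp$.

If this happens and $\ker H=N$, then $m-k-j$ rows of $H$ complete the rows of $H'$ to a basis of $N^\perp$. Hence there is a set $S$ of $j$ rows of $H$ such that the matrix $H^S$, obtained by replacing them with $H'$, has kernel $N$. The removed rows are independent of $H^S$ and lie in $N^\perp$. Thus
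$$\Pr(\ker H=N)\Big(\frac{\rho_{\mu'}(N)}2\Big)^j\le\rho_\mu(N)^j\sum_{|S|=j}\Pr(\ker H^S=N).$$

Summing over thick $N$ of dimension $k$ gives total probability at most $4^me^{-c_1kj}\le4^m\ell^{-Dk}$. Altogether,
$$\mathbb E\,\ell^{D\operatorname{nul}H}\le e^{mD}+3^m+m4^m\le e^{3mD}.\qquad∎$$

### Proof of Lemma 12

Let $\theta_i$, $i\in R$, be independent and uniform in $\mathbb F_\ell^d$, and let $\theta_i=0$ for $i\notin R$. In the sum $\sum_i\theta_i\cdot(AV)_i$, the edge variable $g_{ij}$ has coefficient
$$\psi_{ij}=\theta_i\cdot V_j+\theta_j\cdot V_i-\sigma(\theta_i\cdot V_i+\theta_j\cdot V_j).$$
Apply Fourier inversion, use (6) for the edges between $I$ and $J$, and bound the other factors by one. This gives
$$\Pr\big((AV)_R=b\big)\le\mathbb E_\theta\exp\Big(-q_0\sum_{i\in I,\,j\in J}\langle\psi_{ij}\rangle^2\Big).$$

A second difference removes the degree terms:
$$\psi_{ij}-\psi_{ij'}-\psi_{i'j}+\psi_{i'j'}=(\theta_i-\theta_{i'})\cdot(V_j-V_{j'})+(\theta_j-\theta_{j'})\cdot(V_i-V_{i'}).$$
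The value of $\langle\cdot\rangle^2$ at the left side is at most four times the sum of its values at the four terms. Averaging over $(i',j')\in I\times J$ shows that for every $\theta$ there are $\phi,\phi',\omega,\omega'\in\mathbb F_\ell^d$ such that the sums
$$Q_i=\sum_{j\in J}\big\langle(\theta_i-\phi)\cdot(V_j-\omega)+(\theta_j-\phi')\cdot(V_i-\omega')\big\rangle^2$$
satisfy $\sum_{i\in I}Q_i\le16\sum_{i\in I,j\in J}\langle\psi_{ij}\rangle^2$. Since $q_0/16=8\nu$,
$$\Pr\big((AV)_R=b\big)\le\sum_{\phi,\phi',\omega,\omega'}\mathbb E_\theta\prod_{i\in I}e^{-8\nu Q_i}.\tag{11}$$

Fix $\phi,\phi',\omega,\omega'$ and all $\theta_j$ with $j\in J$. Then $Q_i$ depends only on $\theta_i$. For $i\in I\cap R$, let $\theta^*$ minimize $Q_i$, let $Q^*$ be the minimum, and put $F=F_{V_J-\omega}(\theta_i-\theta^*)$. The triangle inequality gives $\sqrt F\le\sqrt{Q_i}+\sqrt{Q^*}\le2\sqrt{Q_i}$ and $\sqrt{Q_i}\le\sqrt{Q^*}+\sqrt F$. Hence
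$$Q^*/2+F/8\le Q_i\le2Q^*+2F,$$
and so
$$\mathbb E_{\theta_i}e^{-8\nu Q_i}\le e^{-4\nu Q^*}\rho_\nu(V_J-\omega)\le\gamma_*e^{-\nu'Q^*}\rho_{\nu'}(V_J-\omega)\le\gamma_*\,\mathbb E_{\theta_i}e^{-\nu'Q_i/2}.$$

For $i\in I\setminus R$ we use $e^{-8\nu Q_i}\le e^{-\nu'Q_i/2}$. Each term of (11) is therefore at most $\gamma_*^{|I\cap R|}$ times
$$\mathbb E_\theta\prod_{i\in I}e^{-\nu'Q_i/2}=\mathbb E_H\,\mathbb E_\theta\ \mathrm e\Big(\sum_{i\in I,\,j\in J}H_{ij}\big[(\theta_i-\phi)\cdot(V_j-\omega)+(\theta_j-\phi')\cdot(V_i-\omega')\big]\Big).$$

For fixed $H$, the argument is an affine function of $\theta$. The inner expectation has modulus one if the linear part vanishes, and is zero otherwise. The linear part vanishes exactly when $\big(H(V_J-\omega)\big)_{I\cap R}=0$ and $\big(H^T(V_I-\omega')\big)_{J\cap R}=0$. Summing over $\phi$ and $\phi'$ gives the factor $\ell^{2d}$ and proves the lemma. ∎
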